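# Real-Time Performance of the Discrete Online Super Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete online super learner predicts each new outcome with the candidate estimator that currently has the smallest online cross-validated risk. Its oracle inequalities describe the past performance of the candidate selected last, rather than the predictions made along the way. We determine the worst-case accuracy of those predictions for regression with independent and identically distributed data. Suppose that the candidates are bounded and ignore the order of their training data, and that the outcome can fall below, within and above the range of their predictions. We show that, for any fixed number of candidates, the root mean squared error of the super learner exceeds that of the oracle by at most order $n^{-1/4}$, and that this rate is optimal. The candidates need not be stable or convergent. With $K$ candidates the optimal rate is $(K/n)^{1/4}$ up to logarithmic factors. Any three separated outcome values suffice for the excess to vanish, but two do not: with a binary outcome, selecting between two Bayesian estimators can be worse than using either, by a margin that does not shrink with $n$.

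## 1 Introduction

A forecasting system is judged by the forecasts it issued. Consider a hospital that predicts the cost of each admission and keeps several regression algorithms running side by side. Each algorithm is scored on a new patient before it is trained on that patient, and the reported forecast comes from the algorithm with the best score so far. Benkeser et al. (2016) call this procedure the discrete online super learner. At the end of the year, the hospital may ask whether the reported forecasts were as accurate as those of the best algorithm.

The existing theory answers a different question. Extending the batch super learner (van der Laan et al., 2007), Benkeser et al. (2016) show that the algorithm in the lead at the end of the year has performed nearly as well over the year as the best one. Ecoto et al. (2021) remove two of their assumptions, and Malenica et al. (2021) treat multiple time series. However, the lead may have changed hands many times, and each algorithm may have made its worst forecasts while it was in use. For arbitrary forecasters this is a well-known possibility.

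We show that a property shared by many statistical algorithms limits this effect. If the data are independent and identically distributed (i.i.d.) and each candidate depends only on the empirical distribution of its training sample, then the reported forecasts satisfy an oracle inequality. Its remainder is of order $n^{-1/2}$ rather than $n^{-1}$, and we prove that this cannot be improved. The result requires an outcome with at least three possible values, and we prove that it is false for binary outcomes.

Section 2 states the problem and Section 3 relates it to the online learning literature. Section 4 describes the oracle inequality and its optimality, Section 5 treats binary outcomes, and Section 6 discusses limitations. Formal statements and proofs are in the Appendix.

## 2 Formulation of the prediction problem

### 2.1 Statistical model and loss functions

We observe i.i.d. variables $O(t)=(W(t),Y(t))$, $t=1,\dots,n$, with distribution $P_0$ and $Y(t)\in[0,1]$. The target parameter is $\psi_0(W)=E(Y\mid W)$. We allow any loss function $L$ for which

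$$
L(\psi)(O)-L(\psi')(O)=\int_{\psi'(W)}^{\psi(W)}(u-Y)\,h(u)\,du, \tag{1}
$$

where $h$ is bounded away from zero and infinity on the range of the predictions. Squared-error loss has $h=2$. The negative log-likelihood loss that Benkeser et al. (2016) apply to scaled disease incidence has $h(u)=1/\{u(1-u)\}$.

### 2.2 Two measures of performance

Let $\hat\Psi_{k,t}$ be the fit of candidate $k\in\{1,\dots,K\}$ after $t$ observations. The online cross-validation selector $k_t$ is the smallest minimizer of

$$
R_{CV,t}(\hat\Psi_k)=\frac1t\sum_{i=1}^t L(\hat\Psi_{k,i-1})(O(i)),
$$

with $k_0=1$. This criterion is also known as the prequential or progressive validation error (Dawid, 1984; Blum et al., 1999). The accuracy of a candidate is measured by

$$
d_{0n}(\hat\Psi_k,\psi_0)=\frac1n\sum_{t=1}^n P_0\{L(\hat\Psi_{k,t-1})-L(\psi_0)\}.
$$

The known oracle inequalities bound $d_{0n}(\hat\Psi_{k_n},\psi_0)$, in which the final index $k_n$ appears in every summand. The discrete online super learner is the sequence $\hat\Psi_{SL,t}=\hat\Psi_{k_t,t}$, so its own dissimilarity has $k_{t-1}$ in the $t$-th summand. We compare

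$$
d_n^{SL}=E\,d_{0n}(\hat\Psi_{SL},\psi_0)\qquad\text{with}\qquad \tilde d_n=E\min_k d_{0n}(\hat\Psi_k,\psi_0).
$$

In other words, we ask how the super learner would fare as a member of its own library.

## 3 Following the leader

In online learning, the rule $k_t$ is called follow-the-leader. Its regret is small when the vectors of losses are i.i.d., and linear in $n$ in the worst case (Cesa-Bianchi and Lugosi, 2006; de Rooij et al., 2014). The first fact does not apply here. Candidates that learn have dependent and nonstationary losses even when the observations are i.i.d.

The standard remedies change the rule, by averaging with exponential weights (Vovk, 1990) or by perturbing the scores (Kalai and Vempala, 2005). Guarantees for the unchanged rule impose structure on the library. Poland and Hutter (2005) assume that it contains the true distribution. Block et al. (2024) consider a fixed function class that contains the true regression function. Zhang and Lei (2023) allow candidates that learn, and prove selection consistency for a weighted criterion under conditions on their stability and rates of convergence.

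We know of no earlier guarantee of vanishing excess risk for this rule that covers misspecified, unstable and nonconvergent candidates.

## 4 Online super learner with symmetric candidates

### 4.1 An oracle inequality for the predictions issued

We call a candidate *symmetric* if $\hat\Psi_{k,t}$ depends on the data only through the empirical distribution $P_t$. The dependence may change arbitrarily with $t$. Recursive least squares, Bayesian updating and kernel smoothing are symmetric, as is any order-invariant batch algorithm refitted at each step.

Suppose that the outcome can fall below, within and above the range of the predictions. Theorem 1 in Appendix A implies that every symmetric library satisfies

$$
\sqrt{d_n^{SL}}\le\sqrt{\tilde d_n}+C\,\frac{\min\{K^2,\ (K\log n)^{1/4}(\log K)^{1/2}\}}{n^{1/4}} .
$$

For squared-error loss, this compares root mean squared errors. For fixed $K$, the theorem also gives

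$$
\frac{d_n^{SL}}{\tilde d_n}\to1\qquad\text{whenever}\qquad n^{1/2}\tilde d_n\to\infty .
$$

If the outcome merely has three separated possible values, wherever they lie, the bound for fixed $K$ loses only a logarithmic factor.

### 4.2 Optimality

Theorem 2 gives matching lower bounds. In its setting, for fixed $K$ and $CK/n\le d\le1$, the largest value of $d_n^{SL}-\tilde d_n$ over symmetric libraries with $\tilde d_n\le d$ has exact order

$$
\min\{d,\ d^{1/2}n^{-1/4}\}.
$$

The upper bound here combines Theorems 1 and 3. Thus $n^{-1/2}$ is the exact threshold: asymptotic equivalence with the oracle is guaranteed when the oracle risk is of larger order, and can fail at that order.

The size of the library is also limited. The excess $d_n^{SL}-\tilde d_n$ vanishes when $K\log^3 n=o(n)$, but it can stay bounded away from zero when $K$ is proportional to $n$. By contrast, the inequality for $d_{0n}(\hat\Psi_{k_n},\psi_0)$ permits any polynomial number of candidates.

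### 4.3 The role of symmetry

Without symmetry, the super learner can be $K$ times worse than the oracle (Theorem 3). The proof of Theorem 1 rests on two observations.

First, the cost of a change of leader is a convex function of the newest outcome. With three possible outcome values, convex functions can be distinguished from affine ones. The expected cost is then bounded by the covariance between the leading score and one fixed function of the newest observation.

Second, given the unordered sample, the scores of symmetric candidates say little about which observation arrived last. This information, summed over time, telescopes to a single entropy. The covariances are therefore small on average.

## 5 Online prediction of binary outcomes

Every function of a binary outcome is affine, so the first observation is unavailable. Theorem 4 shows that the conclusion fails as well.

In the example, the outcome is a fair coin. Each of two candidates is a Bayesian average over many models, each of which uses one irrelevant covariate. Under log-likelihood loss, the super learner uses the candidate favored by the Bayes factor. Each marginal likelihood is dominated by a few lucky models, so the Bayes factor crosses one at a positive rate. The super learner is then worse than both candidates by a constant.

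The example is related to the misspecified classifiers of Grünwald and Langford (2007), and domination by a few terms is the freezing phenomenon of Derrida (1981).

## 6 Discussion

For regression with i.i.d. data and symmetric candidates, the discrete online super learner needs no modification to track the oracle, provided that the oracle risk is not too small and the library is not too large. In other settings, exponential weighting has better worst-case guarantees.

Our bounds are in expectation, and the libraries in the lower bounds depend on $n$. Theorem 1 does not cover dependent data or stochastic gradient descent, which depends on the order of its input. For growing $K$, the upper and lower rates differ by logarithmic factors.

# Appendix

## A Oracle inequalities and lower bounds

Throughout, $n,K\ge2$ and the observations are i.i.d. Assumptions **A1**–**A4** are stated in Appendix B.

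**Theorem 1** *Under **A1**–**A4** there is a constant $C$, depending only on $h_-,h_+,\gamma,p$, such that for all $\delta\in(0,1]$,*

$$
|d_n^{SL}-\tilde d_n|\le\delta\,\tilde d_n+\frac C\delta\,\frac{\min\{K^4,\ (K\log n)^{1/2}\log K\}}{\sqrt n}.
$$

*Under **A1**–**A3** alone, the inequality holds with $K^4\log^2n$ in place of the minimum.*

The next theorem shows that the remainder cannot be reduced, apart from the logarithmic factors.

**Theorem 2** *Let $W$ and $Y$ be independent and uniform on $\{1,2,3\}$ and $[0,1]$, respectively. Use squared-error loss and $I=[1/4,3/4]$. There are absolute constants $c,C>0$ such that, whenever $CK/n\le d\le1$, some library of $K$ candidates satisfies **A1**–**A4** and*

$$
\tilde d_n\le d,\qquad d_n^{SL}-\tilde d_n\ge c\min\{d,\ d^{1/2}(K/n)^{1/4}\}.
$$

The last two theorems remove **A2** and **A3** in turn. Theorem 3 adapts standard facts about deterministic selection rules (Cesa-Bianchi and Lugosi, 2006) and is included for comparison.

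**Theorem 3** *Under **A1** alone, $d_n^{SL}\le3K\tilde d_n+C(h_-,h_+)K\log K/n$. For the distribution and loss of Theorem 2 and any $0<d\le1/(16K)$, some library satisfying **A1**, **A3** and **A4** has $\tilde d_n\le d$ and $d_n^{SL}=Kd$.*

**Theorem 4** *Let $Y$ be Bernoulli$(1/2)$ and let $W$ be an independent sequence of i.i.d. uniform signs. Use squared-error or negative log-likelihood loss and $I=[1/8,7/8]$. There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some pair of candidates satisfies **A1**, **A2** and*

$$
d_n^{SL}\ge\max_{k=1,2}E\,d_{0n}(\hat\Psi_k,\psi_0)+c .
$$

## B Assumptions and Discussion

**A1.** The function $\psi_0$ and all the fits take values in an interval $I\subseteq[0,1]$, on which (1) holds with $0<h_-\le h\le h_+<\infty$.

**A2.** For every $k$ and $t$, $\hat\Psi_{k,t}(w)$ is a measurable function of $(P_t,w)$.

**A3.** There are $z_1<z_2$ and $\gamma,p>0$ such that, almost surely, $P_0(Y\in J\mid W)\ge p$ for each of

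$$
J_-=[0,z_1-\gamma],\qquad J_0=[z_1,z_2],\qquad J_+=[z_2+\gamma,1].
$$

**A4.** $I\subseteq J_0$.

Assumption **A1** implies the boundedness and variance conditions of Benkeser et al. (2016); see (2) below. Random seeds and an initial training sample are compatible with **A2**, since one can condition on them. When $Y$ is independent of $W$, **A3** holds exactly when the support of $Y$ has at least three points. Both **A3** and **A4** hold when $I$ is a compact subinterval of $(0,1)$ and the conditional density of $Y$ is bounded away from zero on $[0,1]$.

## C Preliminary Material

In this section and the next, $C$ depends only on $h_-,h_+,\gamma,p$ and may change from line to line.

### C.1 The cost of changing leader

Let $\mathcal F_t=\sigma(O(1),\dots,O(t))$ and define

$$
\ell_{k,t}=\{L(\hat\Psi_{k,t-1})-L(\psi_0)\}(O(t)),\qquad r_{k,t}=E(\ell_{k,t}\mid\mathcal F_{t-1})\ge0 .
$$

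Write $S_{k,t}$ and $R_{k,t}$ for their partial sums, $S_t=(S_{k,t})_k$, and $\tilde R_t=\min_kR_{k,t}$. Then $k_t$ minimizes $S_{k,t}$, and $E\tilde R_n=n\tilde d_n$.

By (1), the excess loss of $\psi$ is at most $h_+|\psi-\psi_0|$ in absolute value, and its mean given $W$ is at least $h_-(\psi-\psi_0)^2/2$. With $M=2h_+^2/h_-$ we therefore have

$$
|\ell_{k,t}|\le M/2,\qquad E(\ell_{k,t}^2\mid\mathcal F_{t-1})\le Mr_{k,t}. \tag{2}
$$

**Lemma 1** *Under **A1**, for $0<\eta\le1/(2M)$,*

$$
\big|E\min_kS_{k,n}-n\tilde d_n\big|\le\eta Mn\tilde d_n+4\eta^{-1}\log K. \tag{3}
$$

*Moreover, there is a variable $Z\ge0$ with $P(Z>z)\le2Ke^{-z/(2M)}$ such that $R_{k_t,t}\le3\tilde R_t+4Z$ for all $t\le n$.*

**Proof:** Since $e^x\le1+x+x^2$ for $|x|\le1$, (2) shows that $\exp\{\pm\eta(S_{k,t}-R_{k,t})-\eta^2MR_{k,t}\}$ are supermartingales. By the maximal inequality,

$$
Z_\eta=\max_{k,\ 0\le t\le n}\{|S_{k,t}-R_{k,t}|-\eta MR_{k,t}\}
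$$

satisfies $P(Z_\eta>z)\le2Ke^{-\eta z}$. Hence $EZ_\eta\le(1+\log2K)/\eta\le4\eta^{-1}\log K$. Both claims follow from

$$
(1-\eta M)R_{k,t}-Z_\eta\le S_{k,t}\le(1+\eta M)R_{k,t}+Z_\eta,
$$

the second with $Z=Z_{1/(2M)}$. □

Let $F(s)=-\min_ks_k$ and define

$$
B_t=S_{k_{t-1},t}-S_{k_t,t}=\ell_{k_{t-1},t}+F(S_t)-F(S_{t-1})\in[0,M].
$$

Summing gives the usual identity for follow-the-leader:

$$
nd_n^{SL}=E\min_kS_{k,n}+\sum_{t=1}^nEB_t. \tag{4}
$$

We also use the exponential weights potential $F_\eta(s)=\eta^{-1}\log\sum_ke^{-\eta s_k}$. The difference $G_\eta=F_\eta-F$ takes values in $[0,\eta^{-1}\log K]$ and is 2-Lipschitz in the supremum norm. Let $\pi_{k,t}\propto e^{-\eta S_{k,t-1}}$ be probability weights, and set

$$
B_t^\eta=\sum_k\pi_{k,t}\ell_{k,t}+F_\eta(S_t)-F_\eta(S_{t-1})
=\sum_k\pi_{k,t}\ell_{k,t}+\frac1\eta\log\sum_k\pi_{k,t}e^{-\eta\ell_{k,t}} .
$$

For $\eta\le1/(2M)$, Jensen's inequality and the quadratic bound on $e^x$ give

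$$
B_t^\eta\ge0,\qquad E(B_t^\eta\mid\mathcal F_{t-1})\le\eta M\sum_k\pi_{k,t}r_{k,t}. \tag{5}
$$

A superscript $kl$ on $S_t$ or $B_t$ refers to the library containing only candidates $k$ and $l$.

### C.2 A function of one observation that detects convexity

**Lemma 2** *Under **A3** there is a function $q(O)$ with $|q|\le\kappa=1/(\gamma^2p)$ that has the following properties almost surely.*

1. *If $f$ is affine, then $E\{qf(Y)\mid W\}=0$.*
2. *If $f''\ge m\ge0$ on $[0,1]$, then $E\{qf(Y)\mid W\}\ge m/2$.*
3. *If $f\ge0$ is convex and piecewise linear with a zero in $J_0$, then $E\{qf(Y)\mid W\}\ge E\{f(Y)\mid W\}$.*

**Proof:** Work conditionally on $W$. Let $p_-,p_0,p_+$ be the probabilities of the three intervals, and let $y_-,y_0,y_+$ be the means of $Y$ within them. Write $y_0=\lambda y_-+(1-\lambda)y_+$, so that $\lambda\ge\gamma$ and $1-\lambda\ge\gamma$. Define

$$
q=\frac1{\gamma^2}\left\{\frac{\lambda\mathbf 1(Y\in J_-)}{p_-}-\frac{\mathbf 1(Y\in J_0)}{p_0}+\frac{(1-\lambda)\mathbf 1(Y\in J_+)}{p_+}\right\}.
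$$

Property 1 is immediate.

For convex $f$, let $\bar f$ be $f$ minus the affine function that agrees with it at $z_1$ and $z_2$. Then $E(qf)=E(q\bar f)$ and $\bar f\le0$ on $J_0$. If $f''\ge m$, then $\bar f(y)\ge m(y-z_1)(y-z_2)/2\ge m\gamma^2/2$ on $J_-\cup J_+$. This proves property 2.

A function as in property 3 is a nonnegative combination of functions $(y-z)_+$ with $z\ge z_1$ and $(z-y)_+$ with $z\le z_2$. By reflection it suffices to treat $f(y)=(y-z)_+$.

If $z\le z_2$, let $s\in[0,1]$ be the slope of the subtracted affine function. Then $\bar f\ge s\gamma$ on $J_-$ and $\bar f\ge(1-s)\gamma$ on $J_+$, so $E(qf)\ge1\ge Ef$.

If $z>z_2$, then $f$ vanishes on $J_-\cup J_0$. Since $f$ is nondecreasing, $E(qf)\ge E(f\mid Y\in J_+)\ge Ef$. □

Write $q_t=q(O(t))$, and let $E_t'$ denote expectation given $\mathcal F_{t-1}$ and $W(t)$. Under this conditioning each $\ell_{k,t}$ is affine in $y=Y(t)$, and

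$$
B_t=\max_k\{S_{k_{t-1},t-1}-S_{k,t-1}+\ell_{k_{t-1},t}-\ell_{k,t}\}
$$

is nonnegative, convex and piecewise linear in $y$. By (1), it vanishes when $y$ equals the prediction of candidate $k_{t-1}$, which lies in $I$. Under **A4**, properties 3 and 1 give

$$
E_t'B_t\le E_t'(q_tB_t)=E_t'\{q_tF(S_t)\}. \tag{6}
$$

With or without **A4**, property 1 and (5) give, for $\eta\le1/(2M)$,

$$
E\{q_tF_\eta(S_t)\mid\mathcal F_{t-1}\}=E(q_tB_t^\eta\mid\mathcal F_{t-1})\le\kappa\eta M\sum_k\pi_{k,t}r_{k,t}. \tag{7}
$$

### C.3 The scores reveal little about the last observation

The next lemma is the only step of Theorem 1 that uses symmetry. The entropy calculation in part (a) is a conditional version of a classical identity for random walks on groups (Kaimanovich and Vershik, 1983).

**Lemma 3** *Assume **A1**–**A3**.*

*(a) For $0<\eta\le1/(2M)$,*

$$
\sum_{t=1}^n|E\{q_tG_\eta(S_t)\}|\le C\eta^{-1}(nK\log n)^{1/2}\log K .
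$$

*(b) Let $\chi_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, with $\chi_0=1$ and $\sum_tE|\chi_t-\chi_{t-1}|\le9$. For every pair $k,l$ and every $\eta>0$,*

$$
\sum_{t=1}^n|E\{\chi_tq_tG_\eta(S_t^{kl})\}|\le C\eta^{-1}\sqrt n .
$$

**Proof:** Let $\mathcal G_t=\sigma(P_t)$, with $\mathcal G_0$ trivial, and let $\mathcal H_t=\mathcal G_{t-1}\vee\sigma(O(t))$. Then $\mathcal G_t\subseteq\mathcal H_t$. We use three facts.

- By **A2**, $S_t-S_{t-1}$ is $\mathcal H_t$-measurable.
- By independence, an $\mathcal F_{t-1}$-measurable variable has the same law given $\mathcal H_t$ as given $\mathcal G_{t-1}$.
- By exchangeability, $E(q_t\mid\mathcal G_t)=P_tq$. Since $P_0q=0$, its $L^2$ norm is at most $\kappa/\sqrt t$.

For complex variables $X_t$ with $|X_t|\le1$, put $e_t=\|E(X_t\mid\mathcal H_t)-E(X_t\mid\mathcal G_t)\|_2$. Since $q_t$ is $\mathcal H_t$-measurable,

$$
E(q_tX_t)=E[q_t\{E(X_t\mid\mathcal H_t)-E(X_t\mid\mathcal G_t)\}]+E(X_tP_tq).
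$$

The Cauchy–Schwarz inequality yields

$$
\sum_{t=1}^n|E(q_tX_t)|\le\kappa\sqrt n\,\Big\{2+\Big(\sum_{t=1}^ne_t^2\Big)^{1/2}\Big\}. \tag{8}
$$

*Part (a).* Round each $\ell_{k,t}$ to the nearest multiple of $M/n^2$, and call the resulting partial sums $S_t'$. Then $\|S_t-S_t'\|_\infty\le M/n$, and $S_n'$ takes at most $(2n^3+1)^K$ values.

Take $X_t=\eta G_\eta(S_t')/\log K\in[0,1]$, and let $H$ denote Shannon entropy. Pinsker's inequality and the first two facts give

$$
2e_t^2\le H(S_t'\mid\mathcal G_t)-H(S_t'\mid\mathcal H_t)=H(S_t'\mid\mathcal G_t)-H(S_{t-1}'\mid\mathcal G_{t-1}).
$$

The right side telescopes, so $2\sum_te_t^2\le K\log(2n^3+1)$. Now apply (8). Replacing $S_t'$ by $S_t$ changes the sum in (a) by at most $2\kappa M$.

*Part (b).* Let $D_t=S_{k,t}-S_{l,t}$. For real $\omega$, take $X_t=\chi_te^{i\omega D_t}$ and $v_t=\|E(X_t\mid\mathcal G_t)\|_2^2$. The first two facts give

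$$
|E(X_t\mid\mathcal H_t)|=|E(\chi_te^{i\omega D_{t-1}}\mid\mathcal G_{t-1})| .
$$

All these variables have modulus at most one, so

$$
e_t^2=\|E(X_t\mid\mathcal H_t)\|_2^2-v_t\le v_{t-1}-v_t+2E|\chi_t-\chi_{t-1}| .
$$

Hence $\sum_te_t^2\le19$, and the sum in (8) is at most $7\kappa\sqrt n$ for every $\omega$.

By the criterion of Pólya (1949), a continuous even function $g$ that is convex on $[0,\infty)$ and vanishes at infinity is the Fourier transform of a positive measure of mass $g(0)$. This applies to $g(x)=\eta^{-1}\log(1+e^{-\eta|x|})$, and $G_\eta(S_t^{kl})=g(D_t)$. Integrating over $\omega$ proves (b). □

## D Proof of Theorem 1

We show that, for all $0<\eta\le1/(2M)$,

$$
\sum_tEB_t\le C\Lambda_1\big(\eta n\tilde d_n+\Lambda_2\eta^{-1}\sqrt n\big). \tag{9}
$$

Under **A4** we prove this for $(\Lambda_1,\Lambda_2)=(1,(K\log n)^{1/2}\log K)$ and for $(K^2,1)$. Without **A4** we prove it for $(K^2\log n,1)$. The theorem then follows from (3), (4) and (9) on taking $\eta=c\delta/\Lambda_1$ with $c$ sufficiently small.

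**Step 1: large libraries.** Let $\Gamma=E\sum_t\sum_k\pi_{k,t}r_{k,t}$. Sum the definition of $B_t^\eta$, and use $F_\eta\ge F$ and (5). This gives

$$
\Gamma\le E\min_kS_{k,n}+\eta^{-1}\log K+\eta M\Gamma .
$$

By (3), $\Gamma\le3n\tilde d_n+10\eta^{-1}\log K$. Since $F=F_\eta-G_\eta$, (6) and (7) imply

$$
\sum_tEB_t\le\kappa\eta M\Gamma+\sum_t|E\{q_tG_\eta(S_t)\}| .
$$

Lemma 3(a) now proves the first case of (9).

**Step 2: reduction to competitive pairs.** Define

$$
U_t=6\tilde R_t+n\tilde d_n+8\sqrt n+M,\qquad\phi(x)=\min\{1,(2-x)_+\}.
$$

For a pair $k<l$, put $V_t=R_{k,t}+R_{l,t}$ and $\chi_t=\chi_t^{kl}=\phi(V_t/U_t)$. Both $U_t$ and $V_t$ are nondecreasing and $\mathcal F_{t-1}$-measurable.

Suppose that $Z\le\sqrt n$ and $\{k_{t-1},k_t\}=\{k,l\}$. Then $B_t=B_t^{kl}$, and Lemma 1 gives $V_t\le U_t$, so $\chi_t^{kl}=1$. Also $nMP(Z>\sqrt n)\le CK$. Therefore

$$
\sum_tEB_t\le CK+\sum_{k<l}\sum_tE(\chi_t^{kl}B_t^{kl}). \tag{10}
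$$

Fix a pair. Since $\phi$ is nonincreasing and $|x\phi'(x)|\le2$,

$$
\chi_t-\chi_{t-1}\le\phi(V_{t-1}/U_t)-\phi(V_{t-1}/U_{t-1})\le2\log(U_t/U_{t-1}).
$$

The total variation of $\chi$ is thus at most $1+4\log(U_n/U_0)$. Since $EU_n\le7U_0$, its expectation is at most $1+4\log7<9$, and Lemma 3(b) applies.

By considering the last time at which $\chi_t>0$, we also see that $\sum_t\chi_t(r_{k,t}+r_{l,t})\le2U_n$. Applying (7) to the pair and using Lemma 3(b), we obtain

$$
\sum_tE\{\chi_tq_tF(S_t^{kl})\}\le2\kappa\eta M\,EU_n+C\eta^{-1}\sqrt n\le C\big(\eta n\tilde d_n+\eta^{-1}\sqrt n\big). \tag{11}
$$

Under **A4**, (6) applied to each pair, together with (10) and (11), proves the second case of (9).

**Step 3: removing A4.** Inequalities (10) and (11) did not use **A4**. Fix a pair and condition on $\mathcal F_{t-1}$ and $W(t)$. The difference $D_t=S_{k,t}-S_{l,t}$ is affine in $y=Y(t)$. Let $a\le M$ be the absolute value of its slope. By (1), $|D_t-D_{t-1}|\le a$ for all $y\in[0,1]$, so

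$$
B_t^{kl}\le a\,\mathbf 1(|D_{t-1}|\le a).
$$

Let $\eta_j=2^j/M$ for $0\le j\le\lceil\log_2n\rceil$. If $a>M/n$ and $|D_{t-1}|\le a$, choose $j$ with $1/2<\eta_ja\le1$. Then on $[0,1]$,

$$
\frac{\partial^2}{\partial y^2}F_{\eta_j}(S_t^{kl})=\frac{\eta_ja^2}{4\cosh^2(\eta_jD_t/2)}\ge\frac a{20}.
$$

Every $F_{\eta_j}(S_t^{kl})$ is convex in $y$. Property 2 of Lemma 2 therefore gives, in all cases,

$$
E_t'B_t^{kl}\le\frac Mn+40\sum_jE_t'\{q_tF_{\eta_j}(S_t^{kl})\}.
$$

Multiply by $\chi_t$, take expectations and sum over $t$. Write $F_{\eta_j}=F+G_{\eta_j}$, and note that $\eta_j\ge\eta$. By (11) and Lemma 3(b), each $j$ contributes at most $C(\eta n\tilde d_n+\eta^{-1}\sqrt n)$. With (10), this proves the third case of (9). □

## E Proof of Theorem 2

We arrange for the difference between two scores to follow a periodic function of the empirical distribution. Such a function is mean reverting, so the leader tends to be the candidate about to predict worse. Assumptions **A3** and **A4** hold with $J_0=I$ and $\gamma=p=1/8$.

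**Step 1: the library.** Let $0<\epsilon\le\alpha\le1/8$ and $\xi_i=Y(i)-1/2$. Put $\zeta=1-E\cos(\epsilon\xi_1)$, which lies in $[\epsilon^2/25,\epsilon^2/24]$. For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^3$, define

$$
\Theta_j(t)=\theta_j+\epsilon\sum_{i\le t}\xi_i\mathbf 1(W(i)=j),\qquad
\Phi_t=\sum_{j=1}^3\cos\Theta_j(t),\qquad
\nu_t=\frac13\sum_{j=1}^3\sin^2\Theta_j(t),
$$

and

$$
a_t(j)=-\alpha\sin\Theta_j(t),\qquad
b_t(j)=-\frac{\zeta\Phi_t\sin\Theta_j(t)}{3\epsilon\nu_t}\,\mathbf 1(\nu_t\ge\epsilon^2).
$$

These are functions of $P_t$. They satisfy

$$
|b_t|\le\frac{\epsilon\,\mathbf 1(\nu_t\ge\epsilon^2)}{8\sqrt{\nu_t}}\le\frac18,\qquad
P_0(a_tb_t)=\frac{\alpha\zeta}{3\epsilon}\,\Phi_t\mathbf 1(\nu_t\ge\epsilon^2). \tag{12}
$$

Let $m=\lfloor n/(K-1)\rfloor$. For $k\ge2$, epoch $k$ consists of the training sizes $(k-2)m\le t<(k-1)m$. Candidate 1 always predicts $1/2+b_t+a_t$. Candidate $k$ copies candidate 1 before epoch $k$, predicts $1/2+b_t-a_t$ during it, and predicts $3/4$ afterwards.

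For now let $\theta$ be uniform and independent of the data, so that each $\Theta(t)$ is uniform. Near each of its zeros, $\nu_t$ is comparable to the squared distance from that zero. The torus has dimension three, so $E(1/\nu_t)$ is a finite absolute constant. By (12), for an absolute constant $C_1$,

$$
E\,d_{0n}(\hat\Psi_1,\psi_0)\le C_1\alpha^2,\qquad P(\nu_t<\epsilon^2)\le C_1\epsilon^2. \tag{13}
$$

**Step 2: the difference of scores.** Let $t$ lie in epoch $k$, which starts at $s$, and put $u=t-s$. Define

$$
D_t=\frac\epsilon{4\alpha}(S_{k,t}-S_{1,t})=\frac\epsilon\alpha\sum_{i=s}^{t-1}a_i(W(i+1))\{\xi_{i+1}-b_i(W(i+1))\}.
$$

With $j=W(i+1)$, the $i$-th increment is

$$
-\epsilon\xi_{i+1}\sin\Theta_j(i)-\frac{\zeta\Phi_i\sin^2\Theta_j(i)}{3\nu_i}\mathbf 1(\nu_i\ge\epsilon^2).
$$

By Taylor's theorem, it differs from $\Phi_{i+1}-\Phi_i$ by at most $\epsilon^2$. Given $\theta$ and $\mathcal F_i$, its mean is $-\zeta\Phi_i\mathbf 1(\nu_i\ge\epsilon^2)/3$, while that of $\Phi_{i+1}-\Phi_i$ is $-\zeta\Phi_i/3$. Splitting the accumulated difference into a martingale and a drift, and using (13), gives

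$$
E|D_t-(\Phi_t-\Phi_s)|\le\epsilon^2\sqrt u+C_1\epsilon^4u. \tag{14}
$$

**Step 3: the leader tends to be worse.** The quantity

$$
\beta(\epsilon,u)=E\{-\Phi_t\mathbf 1(\nu_t\ge\epsilon^2,\ D_t<0)\}\in[-3,3]
$$

depends only on $\epsilon$ and $u$. Consider any sequence with $\epsilon^4u\to0$ and $\epsilon^2u\to\infty$, so that $\epsilon\to0$.

The increment $\Theta(t)-\Theta(s)$ is independent of $\Theta(s)$. Its Fourier coefficient at a nonzero $z\in\mathbb Z^3$ is $\{\frac13\sum_jE\cos(z_j\epsilon\xi_1)\}^u$, which tends to zero. Hence $(\Phi_t,\Phi_s)$ converges in law to an i.i.d. pair $(\Phi,\Phi')$ with a continuous, centered distribution. By (13) and (14),

$$
\beta(\epsilon,u)\to E\{-\Phi\,\mathbf 1(\Phi<\Phi')\}=\tfrac14E|\Phi-\Phi'|>0 .
$$

Consequently there are absolute constants $c_0,\beta_0>0$ such that

$$
\beta(\epsilon,u)\ge\beta_0\quad\text{whenever}\quad\epsilon^4u\le c_0\ \text{ and }\ \epsilon^2u\ge1/c_0. \tag{15}
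$$

**Step 4: conclusion.** A candidate whose epoch is over has excess risk $1/16$, the largest possible value. If no such candidate is selected during epoch $k$, the selector chooses $k$ when $D_t<0$ and chooses 1 otherwise. The excess risk of candidate $k$ minus that of candidate 1 is $-4P_0(a_tb_t)$. After the last epoch, no candidate has smaller excess risk than candidate 1. Thus, for each fixed $\theta$,

$$
d_n^{SL}-\tilde d_n\ge\frac{4\alpha\zeta}{3\epsilon}\,T(\theta),\qquad
T(\theta)=\frac1n\sum_{t<(K-1)m}E\{-\Phi_t\mathbf 1(\nu_t\ge\epsilon^2,\ D_t<0)\mid\theta\}.
$$

Choose $\alpha=c_1\sqrt d$, where $c_1\le1/8$ and $48C_1c_1^2\le\beta_0$. Choose $\epsilon=\min\{\alpha,(c_0/m)^{1/4}\}$.

Taking the constant $C$ in the theorem large makes $m\epsilon^2=\min\{m\alpha^2,(c_0m)^{1/2}\}$ as large as we wish. Then (15) applies to all but an arbitrarily small fraction of each epoch. The epochs cover at least $n/2$ times, so $ET(\theta)\ge\beta_0/4$.

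Since $T\le3$, we have $P\{T(\theta)\ge\beta_0/8\}\ge\beta_0/24$. By (13) and Markov's inequality, $E\{d_{0n}(\hat\Psi_1,\psi_0)\mid\theta\}$ exceeds $d$ with probability at most $\beta_0/48$. Some fixed $\theta$ therefore gives both $\tilde d_n\le d$ and $d_n^{SL}-\tilde d_n\ge c\alpha\epsilon$. Since $m\le2n/K$, the theorem follows. □

## F Proofs of Theorems 3 and 4

### F.1 Candidates that depend on the order

For each candidate $k$ that is ever used, let $\tau_k$ be the last $t\le n$ with $k_{t-1}=k$. Lemma 1 gives

$$
\sum_tr_{k_{t-1},t}\le\sum_kR_{k,\tau_k}\le K(3\tilde R_n+4Z+M).
$$

Taking expectations proves the upper bound of Theorem 3.

For the example, define recursively $\hat\Psi_{k,t}=1/2+\sqrt{Kd}\,\mathbf 1(k_t=k)$. At every step the selected candidate has excess risk $Kd$ and the others have none. Hence $d_n^{SL}=Kd$. The $K$ dissimilarities also sum to $Kd$, so the smallest is at most $d$. □

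### F.2 Binary outcomes

**Step 1: the library.** We begin with log-likelihood loss. Let $A_1,A_2$ be disjoint sets of $N=\lceil e^{n/100}\rceil$ coordinates of $W$. Candidate $k$ is the Bayesian predictive probability under the uniform prior on the models $P(Y=1\mid W)=1/2+W_j/4$, $j\in A_k$. It is symmetric and takes values in $[1/4,3/4]$.

The variables $X_j(i)=W_j(i)\{2Y(i)-1\}$ are i.i.d. uniform signs. Let $T_j(t)$ count the indices $i\le t$ with $X_j(i)=1$, and put $\Omega_k(t)=\sum_{j\in A_k}3^{T_j(t)}$. The marginal likelihood of candidate $k$ is $\Omega_k(t)/(N4^t)$. Therefore

$$
D_t:=S_{2,t}-S_{1,t}=\log\Omega_1(t)-\log\Omega_2(t),
$$

where the processes $\Omega_1$ and $\Omega_2$ are i.i.d.

**Step 2: a few models dominate.** Fix $n/2\le t<n$ and let $T$ be Binomial$(t,1/2)$. Let $u$ be the largest integer with $NP(T\ge u)\ge1$. For large $t$, Stirling's formula gives $P(T\ge0.55t)\ge e^{-0.006t}$, and Hoeffding's inequality gives $P(T\ge0.65t)\le e^{-0.045t}$. Hence $0.55t\le u\le0.65t$ for large $n$.

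The ratio $P(T=s+1)/P(T=s)=(t-s)/(s+1)$ is then at most $9/11$ for $s\ge u$, and at least $1/2$ for $s\le u+11$. Since $NP(T>u)<1$, it follows that

$$
NP(T>u+12)\le(9/11)^{12}<0.1,\qquad NP(T=u+12-i)\le2^i\quad(i\ge0).
$$

The second bound gives $NE\{3^T\mathbf 1(T\le u+12)\}\le3^{u+13}$. Also, the probability that all $T_j(t)$ with $j\in A_k$ are below $u$ is at most $(1-1/N)^N\le e^{-1}$. By Markov's inequality and a union bound, the event

$$
\mathcal E_k=\Big\{\max_{j\in A_k}T_j(t)\ge u,\ \ \Omega_k(t)\le3^{u+16}\Big\}
$$

has probability at least $1-e^{-1}-0.1-1/27>0.4$.

**Step 3: the lead changes at a positive rate.** Put $\rho=3^{-16}$. On $\mathcal E_k$, some model has posterior weight at least $\rho$, and $\log\Omega_k(t)$ lies in a deterministic interval of length $16\log3$. Cut this interval into $J$ pieces of length at most $\rho/2$, where $J$ is an absolute constant. By independence and the Cauchy–Schwarz inequality,

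$$
P(\mathcal E_1\cap\mathcal E_2\cap\{|D_t|\le\rho/2\})\ge0.16/J .
$$

Condition on a history in this event. With $\pi_j$ denoting the posterior weights,

$$
\Omega_k(t+1)/\Omega_k(t)=2+\sum_{j\in A_k}\pi_jX_j(t+1).
$$

The sign with the largest weight is positive with probability $1/2$. Independently, the remaining sum is nonnegative with probability at least $1/2$. The ratio is therefore at least $2+\rho$ with probability at least $1/4$, and likewise at most $2-\rho$ with probability at least $1/4$.

The two ratios are independent. With probability at least $1/16$, the trailing candidate thus gains at least $\log\{(2+\rho)/(2-\rho)\}\ge\rho$, and then $B_{t+1}\ge\rho/2$. Summing over $t$ gives $\sum_tEB_t\ge c_2n$ for an absolute constant $c_2>0$.

**Step 4: conclusion.** We have $ED_n=0$, and changing one observation changes $D_n$ by at most $2\log3$. The Efron–Stein inequality gives $E|D_n|\le2\sqrt n$. By (4), for $k=1,2$,

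$$
nd_n^{SL}-ES_{k,n}=\sum_tEB_t-\tfrac12E|D_n|\ge c_2n-\sqrt n. \tag{16}
$$

This proves Theorem 4 for log-likelihood loss.

For squared-error loss, use (1) to write the log-likelihood loss of candidate 1 minus that of candidate 2 as $a(b-Y)$. Here $|a|\le\log9$ and $b\in[1/4,3/4]$ are functions of $P_t$ and the new covariate. The predictions $b+a/20$ and $b-a/20$ are symmetric and lie in $[1/8,7/8]$, and their squared-error losses differ by $a(b-Y)/5$. With these two candidates the selector is unchanged, while $D_t$ and $B_t$ are divided by five. Hence (16) holds with its lower bound divided by five. □
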